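# PARALLEL VARIABLE DISTRIBUTION WITH AN OPTIMAL NUMBER OF SYNCHRONIZATIONS FOR NONCONVEX SEPARABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sagastizábal and Solodov proved convergence of a parallel variable distribution (PVD) method for nonconvex block-separable constraints, assuming that its quadratic subproblems stay consistent and its multipliers stay bounded. We modify the method so that neither assumption is needed, and we bound its number of synchronizations.

Suppose that the data are continuously differentiable, a feasible point is known, and an $\ell_1$ penalty function is bounded below, with initial gap $\Delta$. Let $h$ be a Lipschitz constant for the interaction between *different* blocks. Using only quadratic programs of block size, the method finds an approximate KKT point with unscaled stationarity residual $\varepsilon$ in $O(1+h\Delta/\varepsilon^2)$ synchronizations. A logarithmic term is added if $h$ must be estimated from below. No constraint qualification is used. The bound does not involve the multipliers, the feasibility tolerance, the curvature of the constraints, or the curvature of the objective within a block. If the residual is measured by its largest block, $h$ is just the strongest coupling between two blocks.

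For every prescribed matrix of pairwise coupling constants, we prove a matching lower bound when the blocks have sufficiently high dimension. It applies to randomized methods with exact subproblem solutions and secondary variables.

**Key words.** Variable distribution, sequential quadratic programming, nonconvex constraints, communication complexity, error bound.

**AMS subject classifications.** 90C30, 90C55, 90C60.

## 1 Introduction and Motivation

The problem studied in this paper is

$$\min_{x\in\mathcal C} f(x),\qquad \mathcal C=\mathcal C_1\times\dots\times\mathcal C_p,\qquad \mathcal C_l=\{x_l\in\Re^{n_l}\mid c_l(x_l)\le0\},\tag{1.1}$$

where $p\ge2$, and $f:\Re^n\to\Re$ and $c_l:\Re^{n_l}\to\Re^{m_l}$ are continuously differentiable. Nothing is assumed convex. We write $c=(c_1,\dots,c_p)$ and $m=\sum_l m_l$.

In the PVD approach of Ferris and Mangasarian [8], processor $l$ optimizes over its own block $x_l$. The other blocks are either frozen or moved along a few given directions, the "forget-me-not" terms. A synchronization step then combines the results. Processors must communicate and wait for each other at that step, so we ask how many such steps are needed.

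### 1.1 PVD for Nonconvex Constraints

The first convergence theorem for PVD with nonconvex constraints is due to Sagastizábal and Solodov [15, Theorem 2.1]. Their method starts from some $x^0\in\mathcal C$. Each processor computes one sequential quadratic programming (SQP) direction, and a common line-search is performed on

$$\theta_\sigma(x)=f(x)+\sigma|c^+(x)|_1 .$$

They assume Lipschitz derivatives, bounded and uniformly positive definite matrices, and consistent subproblems. They also assume that the penalty parameter, which must exceed the multipliers by a fixed margin, eventually stops changing. Then either the merit values tend to $-\infty$, or all accumulation points are Karush–Kuhn–Tucker (KKT) points. No rate is given.

Later work has relaxed these assumptions in several ways.

- Han et al. [11] repair inconsistent subproblems within PVD.
- Cannelli et al. [3] treat nonconvex block constraints by inner convex approximations, under a constraint qualification.
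- For general nonlinear programs, $O(\varepsilon^{-2})$ bounds are known when the penalty parameter stays bounded [5]. Under other assumptions they are known for Fritz John-type residuals [6, 12].
- An augmented Lagrangian method reaches KKT points under a local error bound [1].

The complexity bounds in this literature involve the full Lipschitz constants of the derivatives of $f$ and $c$. Communication bounds governed by cross-block constants have been obtained for convex-concave and monotone problems [13, 17]. We know of no such result for (1.1) without a constraint qualification, and of no matching lower bound for nonconvex PVD.

To describe our results, fix $r\in[2,\infty]$ and its conjugate exponent $s\in[1,2]$, with $1/\infty=0$. Let $\|x\|_r$ be the $\ell_r$ norm of $(|x_1|,\dots,|x_p|)$. Write $\nabla_l f$ for the $l$-th block of the gradient, and $(y_l,x_{\bar l})$ for $x$ with its $l$-th block replaced by $y_l$. The error made by freezing the other blocks is

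$$E(x,y):=\big(\nabla_l f(y)-\nabla_l f(y_l,x_{\bar l})\big)_{l=1}^p .$$

A point $x^0\in\mathcal C$ is given throughout. We use two assumptions, both on the problem data.

**(A1)** There is $h\ge0$ such that $\|E(x,y)\|_r\le h\|y-x\|_s$ for all $x,y\in\Re^n$.

**(A2)** There is $\sigma_0\ge0$ such that $\Delta:=f(x^0)-\inf_{\Re^n}\theta_{\sigma_0}$ is finite.

If $\nabla f$ is $L$-Lipschitz, adding and subtracting $\nabla f(x)$ gives $\|E(x,y)\|_2\le2L|y-x|$. Hence (A1) holds with $h=2L$ for every $r$.

The constant $h$ can be far smaller than $L$. Let $H$ be a symmetric nonnegative $p\times p$ matrix with zero diagonal. We say that $f$ has *coupling matrix* $H$ if $\nabla_l f$ is $H_{lk}$-Lipschitz in $x_k$ for all $k\ne l$. Changing one block at a time shows that (A1) then holds with

$$h=\|H\|_{s\to r}:=\max\{\langle u,Hu'\rangle \mid u,u'\in\Re^p,\ |u|_s\le1,\ |u'|_s\le1\}.\tag{1.2}$$

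This is the spectral radius of $H$ for $r=2$, and its largest entry for $r=\infty$.

Our results are as follows.

1. Under (A1) and (A2), a modification of the method of [15] reaches stationarity residual $\varepsilon$ in $O(1+h\Delta/\varepsilon^2)$ synchronizations when $h$ is known. It also adapts to unknown $h$ (Theorem 2.1).
2. Letting $\varepsilon\to0$ recovers the conclusion of [15] for the modified method. Under (A2), and with locally Lipschitz constraint derivatives, bounded multipliers can be replaced block by block by a local error bound (Theorem 2.2).
3. For every $H$ and $r$, the order $\|H\|_{s\to r}\Delta/\varepsilon^2$ is optimal among bounds independent of the block dimensions (Theorem 3.1).

The remaining notation is as follows. The Euclidean norm is $|\cdot|$, and $|\cdot|_q$ is the $\ell_q$ norm. We set $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$ componentwise. The Jacobian of $c_l$ is $c_l'$. The class $C_L^{1,1}$ consists of maps whose derivative is $L$-Lipschitz.

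## 2 Nonconvex Separable Constraints: an Upper Bound

Each processor will take several SQP steps between synchronizations. It continues only while the decrease it predicts is large, and only up to a prescribed distance. The synchronization step accepts as many of these moves as fit approximately into a common movement budget.

For $\lambda_l\in[0,\sigma]^{m_l}$, define

$$\gamma_l(y_l,\lambda_l):=\sigma|c_l^+(y_l)|_1-\langle\lambda_l,c_l(y_l)\rangle
=\sum_j\Big((\sigma-\lambda_{l,j})c_{l,j}^+(y_l)+\lambda_{l,j}c_{l,j}^-(y_l)\Big).\tag{2.1}$$

All terms in the last sum are nonnegative.

**Algorithm 2.1** *Choose $\varepsilon,\sigma,h_0>0$, $\tau,\beta\in(0,1)$ and $0<a\le b$. Set*

$$\kappa:=b/a,\qquad \omega:=\varepsilon^2/(9b),\qquad \eta:=\tau\sqrt{a\omega},\qquad \hat h:=h_0 .$$

*Start from any $x$ with $\theta_\sigma(x)\le f(x^0)$, for instance $x=x^0$.*

**Parallelization.** *Set $B:=\eta/(16\hat h)$. Processor $l$ sets $y_l:=x_l$ and $u_l:=0$, and repeats the following steps while $u_l<B$.*

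1. *Set $w_l:=1/p+(u_l/B)^s$. Choose a symmetric matrix $M$ with spectrum in $[a,b]$, and solve*
$$(QP_l)\qquad\begin{cases}\displaystyle\min_{\delta,\xi}\ \langle\nabla_l f(y_l,x_{\bar l}),\delta\rangle+\tfrac12\langle\delta,M\delta\rangle+\sigma\sum_j\xi_j\\ c_l(y_l)+c_l'(y_l)\delta\le\xi,\quad \xi\ge0 .\end{cases}$$
*Let $\lambda_l$ be a multiplier for the first group of constraints, and set $v:=\langle\delta,M\delta\rangle+\gamma_l(y_l,\lambda_l)$.*
2. *If $v\le\omega w_l^{2/r}$, leave the loop.*
3. *Set $t_0:=\min\{1,Bw_l^{1/s}/|\delta|\}$. Find the largest $t\in\{t_0,\beta t_0,\beta^2t_0,\dots\}$ such that*
$$\theta_\sigma(y_l+t\delta,x_{\bar l})\le\theta_\sigma(y_l,x_{\bar l})-\tau tv.\tag{2.2}$$
*Set $y_l:=y_l+t\delta$ and $u_l:=u_l+t|\delta|$.*

*The processor then reports $q_l:=(u_l/B)^s$ and $d_l:=\theta_\sigma(x)-\theta_\sigma(y_l,x_{\bar l})$.*

**Synchronization.** *Let $Q:=\sum_lq_l$. If $Q<1$, set $S:=\{1,\dots,p\}$. Otherwise, list the processors by decreasing $d_l$, and let $S$ be the shortest initial segment with $\sum_{l\in S}q_l\ge1$.*

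*Set $\hat x_l:=y_l$ for $l\in S$ and $\hat x_l:=x_l$ for $l\notin S$. Test whether*

$$\theta_\sigma(\hat x)\le\theta_\sigma(x)-\tfrac12\sum_{l\in S}d_l,\tag{2.3}$$

*and, if $Q<1$, also whether*

$$\|\nabla f(\hat x)+c'(\hat x)^\top\lambda\|_r\le\varepsilon,\qquad\lambda:=(\lambda_1,\dots,\lambda_p).\tag{2.4}$$

- *If a test fails, reject the iteration: keep $x$, double $\hat h$, and repeat.*
- *If the tests pass and $Q<1$, stop and return $(\hat x,\lambda)$.*
- *Otherwise, replace $x$ by any point with merit value at most $\theta_\sigma(\hat x)$, and repeat.* ∎

The freedom in the last line allows a full Jacobi step, or a step with forget-me-not terms, whenever it is better than $\hat x$.

Several ingredients are known. The subproblem is Fletcher's $\ell_1$ quadratic program [9]. It is always solvable, and it gives the SQP direction of [15] whenever that direction exists and has multipliers at most $\sigma$. Bounding infeasibility through a feasible starting point is a standard device in penalty methods; see, e.g., [10]. Parallel block minimization with greedy selection appears in [7], and the pairing of the $\ell_1$ and $\ell_\infty$ norms is familiar from the Gauss–Southwell rule [14].

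For $r=2$, the growing threshold in Step 2 plays the role of a quadratic proximal term in a Jacobi method. The movement budget extends this effect to every $r\ge2$, and makes it available along inexact SQP paths.

We record the optimality conditions of $(QP_l)$. With $g=\nabla_l f(y_l,x_{\bar l})$, $\bar c=c_l(y_l)$ and $J=c_l'(y_l)$, they imply

$$g+M\delta+J^\top\lambda_l=0,\qquad 0\le\lambda_l\le\sigma,\qquad \langle\lambda_l,\bar c+J\delta\rangle=\sigma|(\bar c+J\delta)^+|_1 .\tag{2.5}$$

The first lemma compares the decrease obtained by a processor with the distance it travels. The comparison (2.6) involves neither $\sigma$ nor any curvature constant.

**Lemma 2.1** *Each processor finishes its loop after finitely many steps. At that time,*

$$|y_l-x_l|\le u_l<3B,\qquad d_l\ge\tfrac14\eta Bq_l .\tag{2.6}$$

*If $f,c\in C^{1,1}_L$, each execution of Step 3 lowers $\theta_\sigma(\cdot,x_{\bar l})$ by at least*

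$$\frac1p\min\{\tau\bar t\omega,\ \eta B\},\qquad\text{where}\quad \bar t=\min\Big\{1,\frac{2\beta(1-\tau)a}{L(1+\sigma\sqrt m)}\Big\}.\tag{2.7}$$

**Proof.** Put $\varphi=\theta_\sigma(\cdot,x_{\bar l})$, and consider a pass that reaches Step 3. Then $v>\omega w_l^{2/r}\ge\omega/p$. Also $\delta\ne0$, since $\delta=0$ would give $v=0$ by (2.5). Again by (2.5),

$$\langle g,\delta\rangle+\sigma|(\bar c+J\delta)^+|_1-\sigma|\bar c^+|_1
=-\langle\delta,M\delta\rangle+\langle\lambda_l,\bar c\rangle-\sigma|\bar c^+|_1=-v .$$

Convexity of $|(\cdot)^+|_1$ therefore gives, for $t\in(0,1]$,

$$\varphi(y_l+t\delta)\le\varphi(y_l)-tv+R(t),$$

where

$$R(t):=|f(y_l+t\delta,x_{\bar l})-f(y_l,x_{\bar l})-t\langle g,\delta\rangle|+\sigma|c_l(y_l+t\delta)-\bar c-tJ\delta|_1 .$$

At the start of each pass, $|y_l-x_l|\le u_l<B$. Thus $g$, $J$ and, by (2.5), $\delta$ are bounded throughout the loop. The derivatives are uniformly continuous on bounded sets, so $R(t)/t\to0$ as $t\to0$, uniformly over the passes.

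Since $v>\omega/p$, there is $\bar t\in(0,1]$ such that (2.2) holds in every pass for all $t\le\min\{1,\bar t/\beta\}$. If $f,c\in C_L^{1,1}$, then $a|\delta|^2\le v$ gives

$$R(t)\le \frac{L(1+\sigma\sqrt m)}{2a}\,t^2v,$$

so we may take $\bar t$ as in (2.7). In either case the line-search is finite, and its result is $t_0$ or is at least $\bar t$.

Multiplying $v>\omega w_l^{2/r}$ by $v\ge a|\delta|^2$ gives $v\ge\sqrt{a\omega}\,w_l^{1/r}|\delta|$. Hence (2.2) yields

$$\varphi(y_l)-\varphi(y_l+t\delta)\ge\eta\, w_l^{1/r}\,t|\delta| .\tag{2.8}$$

If $t\ge\bar t$, the decrease is at least $\tau\bar t\omega/p$ by (2.2). If $t<\bar t$, then $t=t_0<1$ and $t|\delta|=Bw_l^{1/s}$. In that case (2.8) gives a decrease of at least $\eta Bw_l\ge\eta B/p$. This proves (2.7).

Before each step, $u_l<B$ and $w_l<2$, so the step has length less than $2B$. Thus $u_l<3B$ throughout. Since $\varphi$ is bounded below on the ball of radius $3B$ about $x_l$, and every step lowers it by a fixed amount, the loop is finite.

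Finally, suppose that a step changes $u_l$ from $u$ to $u'$. Both $u$ and $u'-u$ are at most $Bw_l^{1/s}$. Using $(s-1)/s=1/r$ and $s\le2$, we obtain

$$(u'/B)^s-(u/B)^s\le s\,(2w_l^{1/s})^{s-1}\,\frac{u'-u}{B}\le\frac4B\,w_l^{1/r}(u'-u).$$

Combining this with (2.8) and summing over the steps gives $d_l\ge\eta Bq_l/4$. ∎

The next lemma shows that, within the budget, interaction between blocks cancels at most half of the decrease.

**Lemma 2.2** *If (A1) holds and $\hat h\ge h$, the iteration is not rejected.*

**Proof.** Put $z=\hat x-x$. The derivative of

$$t\mapsto f(x+tz)-\sum_lf(x_l+tz_l,x_{\bar l})$$

is $\langle E(x,x+tz),z\rangle$. By Hölder's inequality and (A1), it is at most $ht\|z\|_s^2$. Integrating over $[0,1]$ and using separability of the penalty term, we get

$$\theta_\sigma(\hat x)\le\theta_\sigma(x)-\sum_{l\in S}d_l+\frac h2\|z\|_s^2 .\tag{2.9}$$

Let $U=(\sum_{l\in S}q_l)^{1/s}$, so that $\|z\|_s\le BU$. If $Q<1$, then $U<1$. Otherwise, the $q_l$ of the members of $S$ other than the last sum to less than $1$, and the last member has $u_l<3B$. The triangle inequality then gives $U<4$.

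In both cases $U^2\le4U^s$. Since $hB\le\eta/16$, it follows from (2.6) that

$$\frac h2\|z\|_s^2\le2hB^2\sum_{l\in S}q_l\le\frac{\eta B}8\sum_{l\in S}q_l\le\frac12\sum_{l\in S}d_l .$$

Together with (2.9), this proves (2.3).

Now suppose $Q<1$. Then every $u_l<B$, so every processor left its loop at Step 2. Let $M_l,\delta_l,v_l$ belong to its last subproblem. We have

$$|M_l\delta_l|^2\le b\langle\delta_l,M_l\delta_l\rangle\le bv_l\le(\varepsilon/3)^2w_l^{2/r},\qquad \sum_lw_l=1+Q<2 .$$

By (2.5),

$$\nabla f(\hat x)+c'(\hat x)^\top\lambda=E(x,\hat x)-(M_l\delta_l)_{l=1}^p .$$

The $\|\cdot\|_r$ norm of this vector is at most $hB+2^{1/r}\varepsilon/3\le\eta/16+\varepsilon/2$. Since $\eta\le\varepsilon/3$, (2.4) holds. ∎

Our main result follows.

**Theorem 2.1** *Suppose that (A1) holds, and put $\bar h=\max\{h_0,2h\}$.*

*(a) Either the merit values in Algorithm 2.1 tend to $-\infty$, or the algorithm returns $\hat x$ and $\lambda\in[0,\sigma]^m$ such that*

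$$\|\nabla f(\hat x)+c'(\hat x)^\top\lambda\|_r\le\varepsilon,\qquad
\langle\lambda_l,c_l^-(\hat x_l)\rangle\le\gamma_l(\hat x_l,\lambda_l)\le\frac{\varepsilon^2}{4b}\quad\text{for all } l.\tag{2.10}$$

*(b) If (A2) also holds and $\sigma>\sigma_0$, the algorithm stops after at most*

$$I:=1+\log_2\frac{\bar h}{h_0}+\frac{1152\,\kappa}{\tau^2}\cdot\frac{\bar h\Delta}{\varepsilon^2}\tag{2.11}$$

*synchronizations, and $|c^+(\hat x)|_1\le\Delta/(\sigma-\sigma_0)$.*

*(c) In the setting of (b), let $f,c\in C_L^{1,1}$. In each iteration, count the quadratic programs solved by the busiest processor. With $\bar t$ as in (2.7), the sum of these counts is at most*

$$I+\Big(2+\log_2\frac{\bar h}{h_0}\Big)\frac\Delta\zeta,\qquad \zeta:=\frac1p\min\Big\{\tau\bar t\omega,\ \frac{\eta^2}{16\bar h}\Big\}.$$

*With the problem and the other parameters fixed, this is $O((1+\sigma)\varepsilon^{-2})$ for $\varepsilon\le1$.*

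**Proof.** By Lemma 2.2, $\hat h$ is doubled only when $\hat h<h$. Hence $\hat h\le\bar h$ throughout, and at most $\log_2(\bar h/h_0)$ iterations are rejected.

An accepted iteration that is not the last has $\sum_{l\in S}q_l\ge1$. By (2.3) and (2.6), it lowers $\theta_\sigma$ by at least

$$\frac{\eta B}8\ge\frac{\eta^2}{128\,\bar h}=\frac{\tau^2\varepsilon^2}{1152\,\kappa\bar h}.\tag{2.12}$$

So the merit values tend to $-\infty$ unless the algorithm stops. If it stops, (2.4) holds, and Step 2 gives $\gamma_l\le\omega w_l^{2/r}\le2\omega\le\varepsilon^2/(4b)$. In view of (2.1), this proves (a).

In case (b), $\theta_\sigma\ge\theta_{\sigma_0}\ge f(x^0)-\Delta$. The total decrease is therefore at most $\Delta$, and (2.12) gives (2.11). The returned point passed (2.3), so $\theta_\sigma(\hat x)\le f(x^0)$. Consequently,

$$(\sigma-\sigma_0)|c^+(\hat x)|_1=\theta_\sigma(\hat x)-\theta_{\sigma_0}(\hat x)\le\Delta .$$

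For (c), Lemma 2.1 shows that processor $l$ solves at most $1+d_l/\zeta$ quadratic programs in an iteration. The set $S$ always contains a processor with the largest $d_l$. By (2.3), the sum of $\max_ld_l$ over the accepted iterations is thus at most $2\Delta$. In each rejected iteration, $\max_ld_l\le\Delta$. Adding these estimates proves (c). ∎

We note three consequences.

First, the choices $h_0=h>0$, $a=b$ and $\tau=1/2$ give $I=O(1+h\Delta/\varepsilon^2)$ with an absolute constant. Increasing $\sigma$ and the common value $a=b$ makes both $|c^+(\hat x)|_1$ and $\langle\lambda,c^-(\hat x)\rangle$ as small as desired without changing $I$. Only the bound on local work grows. For instance, $\sigma=\sigma_0+1/\varepsilon$ gives infeasibility $O(\varepsilon)$ and the bound $O(\varepsilon^{-3})$ in (c).

Second, several local steps per synchronization are necessary. A method making a bounded number of function and gradient evaluations per synchronization needs, in the worst case, order $L\Delta/\varepsilon^2$ synchronizations even when $h=0$. This follows by placing the hard function of [4] in a single block.

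Third, for $r=\infty$ the couplings of a block with its neighbors do not add up in (2.11). Consider

$$f(x)=\frac1p\sum_{l<k}\psi(x_l,x_k),$$

where $\psi$ is bounded and has a Lipschitz gradient. Problem 2 of [15] has this form after division by $p$. Here $h=O(1/p)$ and $\Delta=O(p)$. Every block therefore reaches residual $\varepsilon$ after $O(1+\varepsilon^{-2})$ synchronizations, uniformly in $p$. The corresponding estimate for $L\Delta$ grows linearly in $p$.

We now pass to the limit. Say that $\bar x\in\mathcal C$ satisfies the *KKT conditions in block $l$* if there is $\bar\lambda_l\ge0$ with

$$\nabla_lf(\bar x)+c_l'(\bar x_l)^\top\bar\lambda_l=0,\qquad\langle\bar\lambda_l,c_l(\bar x_l)\rangle=0 .$$

A feasible point is a KKT point of (1.1) exactly when this holds in every block.

**Theorem 2.2** *Suppose that (A1) holds. For $k=1,2,\dots$, run Algorithm 2.1 with tolerance $\varepsilon_k\to0$, penalty parameter $\sigma_k$, and the other parameters fixed. Denote the outputs by $(x^k,\lambda^k)$.*

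*(a) Let $\sigma_k\equiv\sigma$. Either the merit values tend to $-\infty$ in some run, or all outputs exist. In the latter case, if $\limsup_k|\lambda^k|_\infty<\sigma$, every accumulation point of $\{(x^k,\lambda^k)\}$ is a KKT pair.*

*(b) Let (A2) hold and $\sigma_0<\sigma_k\to\infty$. Then all outputs exist, and the limit $\bar x$ of any convergent subsequence of $\{x^k\}$ is feasible. It satisfies the KKT conditions in every block $l$ for which one of the following holds:*

- *(i) $\{\lambda_l^k\}$ is bounded along that subsequence;*
- *(ii) $\sigma_k\varepsilon_k^2\to0$, $c_l'$ is Lipschitz near $\bar x_l$, and there is $K$ such that $\operatorname{dist}(y,\mathcal C_l)\le K|c_l^+(y)|_1$ for all $y$ near $\bar x_l$.*

**Proof.** In (a), the alternative is that of Theorem 2.1(a). By (2.1), (2.10) and the bound on the multipliers, $c^+(x^k)\to0$ and $\langle\lambda^k,c^-(x^k)\rangle\to0$. Taking limits in (2.10) proves the assertion.

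In (b), Theorem 2.1(b) gives existence of the outputs and $|c^+(x^k)|_1\to0$. Hence $\bar x\in\mathcal C$. Case (i) follows by taking limits in (2.10) along a further subsequence.

Consider case (ii), with all limits taken along the subsequence. Let $d$ satisfy $\langle\nabla c_{l,j}(\bar x_l),d\rangle\le0$ for every $j$ active at $\bar x_l$. By Farkas' lemma, it suffices to prove $\langle\nabla_lf(\bar x),d\rangle\ge0$.

Abbreviate $y=x_l^k$, $\lambda=\lambda_l^k$, $\sigma=\sigma_k$ and $\pi=|c_l^+(y)|_1$, and set $t=\varepsilon_k/\sqrt{\sigma_k}$. Then

$$\pi\to0,\qquad t\to0,\qquad\sigma t^2=\varepsilon_k^2=o(t),\qquad\gamma_l(y,\lambda)=o(t).$$

For active $j$ we have $c_{l,j}(y+td)\le c_{l,j}(y)+o(t)$. The other components of $c_l(y+td)$ are eventually negative. Thus $|c_l^+(y+td)|_1\le\pi+o(t)$, and the error bound provides a point

$$z=y+td+e\in\mathcal C_l,\qquad |e|\le K\pi+o(t).$$

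Since $0\le\lambda\le\sigma$ and $c_l'$ is locally Lipschitz,

$$0\ge\langle\lambda,c_l(z)\rangle\ge\langle\lambda,c_l(y)\rangle+\langle c_l'(y)^\top\lambda,\,td+e\rangle-O(\sigma t^2+\sigma\pi^2).$$

Here $\langle\lambda,c_l(y)\rangle=\sigma\pi-\gamma_l(y,\lambda)$, and $c_l'(y)^\top\lambda\to-\nabla_lf(\bar x)$ by (2.10). Therefore

$$0\ge\pi\big(\sigma-O(1)-O(\sigma\pi)\big)-t\langle\nabla_lf(\bar x),d\rangle-o(t).$$

The first term is eventually nonnegative, because $\sigma\to\infty$ and $\pi\to0$. Dropping it, dividing by $t$ and passing to the limit completes the proof. ∎

Part (a) is the counterpart of [15, Theorem 2.1]. It needs less smoothness, and it restricts only the final multipliers of each run. In case (ii) of part (b), nothing is assumed about the multipliers, and $\sigma_k=\sigma_0+1/\varepsilon_k$ is an admissible choice. Degeneracy in one block does not affect the conclusion in another.

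## 3 General PVD Methods: a Lower Bound

One might hope to improve (2.11) by solving the block problems globally, adding secondary variables, or randomizing. We show that none of these helps in the worst case.

Fix an integer $D\ge1$. A *distribution method with $D$ directions* knows the constraints and learns about $f$ in rounds. At the start of a round it chooses subspaces $V_l\subset\Re^{n_l}$ of dimension at most $D$. It is then given $f$ and $\nabla f$ on the entire set

$$\{x\mid x_l\in V_l\ \text{for all indices } l \text{ except at most one}\}.\tag{3.1}$$

After its last round it outputs a point. All choices may depend measurably on earlier answers and on a random seed. Computation is unrestricted.

One round thus reveals all $p$ parallel subproblems completely. An iteration of Algorithm 2.1, with $\hat x$ as the next iterate, takes two rounds with $D=1$. An iteration of the SQP method of [15] takes two rounds with $D=2$. An iteration of the PVD method of [8] with gradient directions, exact subproblems and affine-hull synchronization takes three rounds with $D=3$.

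Our construction adapts the chain functions and the radial truncation of Carmon et al. [4]. Splitting a chain among processors or summands, and hiding it in random directions, are ideas from [2, 16]. Two further devices are needed here. Each link is switched on jointly by two different blocks, so complete access to one block does not reveal it. A deletion argument then handles arbitrary coupling patterns.

Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Set

$$\Psi(t)=\chi(2t-1),\qquad\Phi(t)=\chi\big((t+2)/4\big).$$

Both functions are nondecreasing, take values in $[0,1]$, and have Lipschitz derivatives. Moreover:

- $\Psi=\Psi'=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[1,\infty)$, and $\Psi'\le3$;
- $\Phi'\le3/8$ everywhere, and $\Phi'\ge9/32$ on $[-1,1]$.

Let $W$ be a symmetric nonnegative matrix with zero diagonal whose entries sum to $1$. Put $\mu_l=\sum_kW_{lk}$. Blocks with $\mu_l=0$ play no role and are omitted from the formulas below. For an integer $N\ge1$, define

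$$G(z)=\sum_{l,k}W_{lk}\sum_{j=1}^N\Psi(z_{l,j-1})\,\Psi(z_{k,j-1})\,\Phi(z_{l,j}),\qquad z_{l,0}:=1 .\tag{3.2}$$

We call $j$ the *level* of a term.

Give each block dimension $N\nu$, and split it into $N$ orthogonal subspaces of dimension $\nu$. Let $e_{l,j}$ be a unit vector in the $j$-th subspace of block $l$.

Put $R=256\sqrt N$. Choose a smooth function $\rho$ on $[0,\infty)$ with $0\le\rho'\le1$, equal to the identity on $[0,R]$ and constant on $[2R,\infty)$. Set $\Pi(y)=\rho(|y|)y/|y|$ and $\Pi(0)=0$. This map is nonexpansive, has a Lipschitz Jacobian, satisfies $|\Pi|\le2R$, and maps every subspace into itself. Finally, let

$$F(y)=\sum_l\frac{\mu_l}{64}|y_l|^2-G(z(y)),\qquad z_{l,j}(y)=\langle e_{l,j},\Pi(y_l)\rangle\quad(1\le j\le N).$$

**Lemma 3.1** *The function $F$ has the following properties.*

*(a) Its gradient is Lipschitz, $F(0)-\inf F\le N$, and it has coupling matrix $21W$.*

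*(b) If $\sum_l|\nabla_lF(y)|\le1/160$, then $z_{l,N}(y)\ge1$ for some $l$.*

**Proof.** Write $G_{l,j}=\partial G/\partial z_{l,j}$. Then

$$\nabla_lF(y)=\frac{\mu_l}{32}\,y_l-\Pi'(y_l)^\top\sum_jG_{l,j}\,e_{l,j}.\tag{3.3}$$

All terms of $G_{l,j}$ are nonnegative, and

$$\sum_kW_{lk}\Psi(z_{l,j-1})\Psi(z_{k,j-1})\Phi'(z_{l,j})\le G_{l,j}\le(3+3+\tfrac38)\mu_l\le7\mu_l .\tag{3.4}$$

The maps $\nabla G$ and $\Pi'$ are bounded and Lipschitz, so $\nabla F$ is Lipschitz. Since $0\le G\le N$, we have $F(0)-\inf F\le N$.

For an ordered pair $(l,k)$ with $l\ne k$, consider the inner sum in (3.2). Its matrix of mixed derivatives in $z_l$ and $z_k$ is bidiagonal, with entries at most $9$ on one diagonal and at most $9/8$ on the other. Its norm is thus at most $81/8$. The pairs $(l,k)$ and $(k,l)$ together contribute at most $21W_{lk}$. Since $\Pi$ is nonexpansive, (3.3) shows that $\nabla_lF$ is $21W_{lk}$-Lipschitz in $y_k$. This proves (a).

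For (b), call $l$ *good* if $|\nabla_lF(y)|\le\mu_l/32$. The $\mu_l$ of the other indices sum to at most $1/5$. Let $A$ initially be the set of good indices, so that $\sum_{l,k\in A}W_{lk}\ge3/5$.

As long as some $l\in A$ has $\sum_{k\in A}W_{lk}<\mu_l/4$, delete it from $A$. Each deletion lowers the double sum by less than $\mu_l/2$, so all deletions together lower it by at most $1/2$. We are left with a nonempty set $A$ of good indices such that

$$\sum_{k\in A}W_{lk}\ge\mu_l/4\qquad\text{for all } l\in A.\tag{3.5}$$

For $l\in A$, (3.3) and (3.4) give $|y_l|\le1+224\sqrt N<R$. Hence $\Pi$ is the identity near $y_l$. Taking the inner product of (3.3) with $e_{l,j}$ yields

$$|z_{l,j}-32\,G_{l,j}/\mu_l|\le1 .\tag{3.6}$$

In particular, $z_{l,j}\ge-1$.

We prove by induction on $j$ that $z_{l,j}\ge1$ for all $l\in A$. This holds for $j=0$. Suppose that it holds for $j-1$, but $z_{l,j}<1$ for some $l\in A$. Then $\Phi'(z_{l,j})\ge9/32$, so (3.4) and (3.5) give $32G_{l,j}/\mu_l\ge9/4$. By (3.6), $z_{l,j}\ge5/4$, a contradiction. Taking $j=N$ proves (b). ∎

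**Theorem 3.1** *Let $H\ne0$ be a symmetric nonnegative $p\times p$ matrix with zero diagonal. Let $r\in[2,\infty]$ and $h=\|H\|_{s\to r}$. Let $\Delta,\varepsilon>0$, and let $D\ge1$ and $T\ge0$ be integers with*

$$T+1\le\frac{h\Delta}{1.1\cdot10^6\,\varepsilon^2}.$$

*Then there are block dimensions for which the following holds. For every randomized distribution method with $D$ directions and $T$ rounds, there is a function $f$ with Lipschitz gradient, coupling matrix $H$ and $f(0)-\inf f\le\Delta$, such that the output satisfies $\|\nabla f(\hat x)\|_r>\varepsilon$ with probability at least $9/10$. The constraints may be taken to be $c_l\equiv-1$.*

**Proof.** The maximum in (1.2) is attained at nonnegative vectors. Their average $u$ satisfies $u\ge0$, $|u|_s\le1$ and

$$h_u:=\langle u,Hu\rangle\ge h/2 .$$

Apply the construction with $W_{lk}=H_{lk}u_lu_k/h_u$ and $N=T+1$. Note that $\mu_l>0$ implies $u_l>0$. Define

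$$f(x)=\frac{h_u\alpha^2}{21}F(y),\qquad y_l=\frac{x_l}{\alpha u_l},\qquad\alpha=\frac{3360\,\varepsilon}{h_u}.$$

By Lemma 3.1(a), $f$ has a Lipschitz gradient and coupling matrix $H$. Also,

$$f(0)-\inf f\le\frac{537600\,N\varepsilon^2}{h_u}\le\Delta .$$

If $\|\nabla f(x)\|_r\le\varepsilon$, Hölder's inequality gives

$$\sum_l|\nabla_lF(y)|=\frac{21}{h_u\alpha}\sum_lu_l|\nabla_lf(x)|\le\frac{21\,\varepsilon}{h_u\alpha}=\frac1{160}.$$

By Lemma 3.1(b), a successful output must therefore have $z_{l,N}\ge1$ for some $l$.

Draw the vectors $e_{l,j}$ independently and uniformly from the unit spheres of their subspaces. Consider an auxiliary run of the method, in which round $t$ is answered using only the terms of (3.2) of levels at most $t$. If the answers ever become inconsistent, let the method choose zero subspaces from then on and output zero.

Let $V_l^t$ be the subspaces chosen in round $t\le T$ of this run, and let $V_l^N$ be the span of block $l$ of its output. For each $t\le N$, these subspaces depend only on the seed and on the vectors of levels less than $t$.

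Let $P_l^t$ be the orthogonal projector onto $V_l^t$. For $j\ge t$, the vector $e_{l,j}$ is independent of $P_l^t$, and hence

$$\mathbb E\,|P_l^te_{l,j}|^2\le D/\nu .$$

Choose $\nu\ge160\,pN^2R^2D$. By Markov's inequality and a union bound, the following event has probability at least $9/10$:

$$|P_l^te_{l,j}|\le\frac1{4R}\qquad\text{for all } l \text{ and all } 1\le t\le j\le N .$$

The map $\Pi$ preserves subspaces and is bounded by $2R$. On this event, therefore,

$$x_l\in V_l^t\ \text{ and }\ j\ge t\quad\Longrightarrow\quad|z_{l,j}|\le1/2 .\tag{3.7}$$

Take a point of the set (3.1) in round $t$, and a term of (3.2) of level $j>t$. The term contains the factors $\Psi(z_{l,j-1})$ and $\Psi(z_{k,j-1})$ with $l\ne k$. At least one of these two blocks lies in its chosen subspace. By (3.7), the corresponding factor vanishes together with its derivative. The term thus contributes nothing to $f$ or $\nabla f$ at this point.

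So, on the event above, all auxiliary answers are the true answers for $f$. By induction on the rounds, the auxiliary run and the true run coincide. Applying (3.7) with $t=j=N$ shows that the output has $z_{l,N}\le1/2$ for all $l$, and is therefore unsuccessful.

The method fails with probability at least $9/10$ over the vectors and the seed. Hence some fixed choice of the vectors makes it fail with at least that probability over the seed alone. ∎

## 4 Concluding remarks

Consider problems (1.1) with coupling matrix $H$, a known feasible point, and a gap at most $\Delta$ in (A2). When the block dimensions are unrestricted, Theorems 2.1 and 3.1 show that the worst-case number of rounds needed for stationarity residual $\varepsilon$ is

$$\Theta\big(\|H\|_{s\to r}\,\Delta/\varepsilon^2\big),$$

once this quantity exceeds an absolute constant. Quadratic programs of block size attain it. Nonconvex separable constraints, however degenerate, do not increase this order, and secondary variables do not decrease it.

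The optimality statement concerns synchronizations only. We do not claim that the local work in Theorem 2.1(c) is optimal, and we have not tested the method numerically. Separability of the constraints is used in (2.9), so inseparable constraints are not covered.
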